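\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\TVD}{\mathrm{TVD}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Short Proof, and a Correction, of the Stability Theorems\\ for $\beta$-Divergence Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jewson, Smith and Holmes gave four theorems bounding the change in a $\beta$-divergence posterior predictive, $1<\beta\le2$, when the likelihood model or the data generating process moves by $\epsilon$ in total variation. We give a short, self-contained treatment of all four. Their first and main theorem cannot be proved as stated: we show that it is false for every $\beta<2$. A three-line estimate yields a corrected theorem under the same hypotheses, with the optimal dependence on small $\epsilon$, which is of order $\epsilon^{\beta-1}$. It contains the stated theorem at $\beta=2$. For $\beta<2$ we also recover the stated bound under the inequality that the original proof tacitly assumes. The other three theorems are proved at full strength in a few lines each, two of them with smaller constants.
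\end{abstract}

\section{Introduction}

A decision maker who doubts the details of a likelihood model $f_\theta$ can update a prior $\pi$ on data $y=(y_1,\dots,y_n)$ through a loss $\ell$, obtaining the general Bayesian posterior \citep{bissiri}
\begin{equation}
\pi(\theta\mid y)\propto\pi(\theta)\exp\Big\{-\sum_{i=1}^n\ell(y_i,f_\theta)\Big\}.\label{eq:post}
\end{equation}
They will want to know how much their predictions would have changed under a slightly different model, or a slightly different data generating process (DGP). \citet{jsh}, henceforth JSH, address this for the $\beta$-divergence ($\beta$D) loss, measuring perturbations by the total variation distance (TVD). Their Theorems 1 and 2 perturb the model, and their Theorems 3 and 4 perturb the DGP. All our references to JSH are to the arXiv version of April 2024.

Their main result, Theorem 1, compares the $\beta$-divergences from the DGP to the predictives of two $\epsilon$-close models. It asserts that these differ by at most a constant times $\epsilon$, plus remainders that reflect posterior spread. A small example shows that this needs amending. Let $\beta=3/2$, let the DGP be $\Ber(1)$, and let the models consist of the single distributions $\Ber(0)$ and $\Ber(0.01)$, so that the remainders disappear. The two divergences are $2$ and $1.7907$. They differ by $0.2093$, whereas the asserted bound is $0.0333$. The bound we prove is $0.21$.

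The correct statement is also easier to prove. JSH build their four theorems on seven lemmas (A.1--A.5, A.7 and A.9). The main work is in two triangle-type inequalities, each obtained by splitting the sample space, inserting cross terms and comparing density ratios. We replace the first by the subadditivity of $t^{\beta-1}$ and Jensen's inequality, and the second by a bound on one derivative. For Theorem 2, whose original proof uses the faulty first inequality, we arrange for the troublesome term to cancel before anything is estimated. That theorem therefore keeps its linear rate.

Several ingredients come from earlier work. The conditions, and the use of convexity and tail integration to average over the posterior, are those of JSH, who credit the tail integration to \citet{dimitrakakis}. That the $\beta$D (Tsallis) loss is not Lipschitz in the forecast for $1<\beta<2$ is known in online learning \citep{luo}. Subadditivity followed by Jensen's or H\"older's inequality is a standard route to the continuity of R\'enyi divergences of order below one; see \citet[Theorem 17]{erven} and \citet[Lemma 4]{vera}. Our cancellation is the four-point form of the Bregman three-point identity \citep{chen}. It is combined with the boundedness of the loss, which \citet{jgh} use for privacy and \citet[Corollary 3.3]{choi} use to compare two predictives under contamination. We know of no other proof of the four theorems and of no earlier correction.

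Section \ref{sec:setting} fixes the setting. Sections \ref{sec:model} and \ref{sec:dgp} state the results for the model and for the DGP, with theorems numbered as in JSH. Section \ref{sec:beta} notes a consequence for choosing $\beta$. The technical conditions and all proofs are in Appendix \ref{app}.

\section{The setting for inference and stability}\label{sec:setting}

\subsection{Updating with the $\beta$D}

Densities are taken with respect to a $\sigma$-finite measure, which we omit from integrals. Throughout, $1<\beta\le2$. The $\beta$D of \citet{basu} and its loss are
\begin{align*}
D(g\|p)&=\frac{1}{\beta(\beta-1)}\int g^\beta+\frac1\beta\int p^\beta-\frac1{\beta-1}\int g\,p^{\beta-1},\\
\ell(z,p)&=\frac1\beta\int p^\beta-\frac{p(z)^{\beta-1}}{\beta-1}.
\end{align*}
Every posterior below is \eqref{eq:post} with this loss, an update introduced by \citet{ghosh}.

\subsection{Measuring predictive stability}

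We write $\E$ and $\Pr$ for posterior expectation and probability, with the data held fixed. When two posteriors are compared, their parameters are drawn independently. The posterior predictive of the model $f$ is $m_f=\E f_\theta$, and $\TVD(p,q)=\frac12\int|p-q|$.

As in JSH, all densities are bounded by a constant $M$ (Condition \ref{cond:M}). Our bounds are expressed through
\[
L=\frac{M^{\beta-1}}{\beta-1}\qquad\text{and}\qquad
\omega(\epsilon)=M^{\beta-1}\Big(\epsilon+\frac{\epsilon^{\beta-1}}{\beta-1}\Big).
\]

\section{Stability to the choice of likelihood model}\label{sec:model}

Here two models, $\{f_\theta:\theta\in\Theta\}$ and $\{h_\eta:\eta\in\mathcal A\}$, are fitted to the same data from a DGP $g$.

\subsection{Neighbouring models}

\begin{definition}[TVD neighbourhood of models, after JSH]
We write $f,h\in\mathcal N_\epsilon$ if there are measurable maps $I_f:\Theta\to\mathcal A$ and $I_h:\mathcal A\to\Theta$ such that each \emph{matched pair} $(p,q)=(f_\theta,h_{I_f(\theta)})$ or $(h_\eta,f_{I_h(\eta)})$ has $\TVD(p,q)\le\epsilon$.
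\end{definition}

Condition \ref{cond:model} asks that a posterior draw from one model seldom fits $g$ much worse than the match of a draw from the other. It supplies two exponential rates $c_1,c_2$, and we put $c=\min\{c_1,c_2\}$. The gains from posterior averaging are
\[
C_f=\E D(g\|f_\theta)-D(g\|m_f),\qquad C_h=\E D(g\|h_\eta)-D(g\|m_h).
\]
For $f,h\in\mathcal N_\epsilon$ satisfying Conditions \ref{cond:model} and \ref{cond:M}, Theorem 1 of JSH asserts that
\begin{equation}
|D(g\|m_f)-D(g\|m_h)|\le K\epsilon+\frac1c+\max\{C_f,C_h\},\qquad K=\frac{3\beta-2}{\beta}\,L.\label{eq:claimed}
\end{equation}

\subsection{The stability bounds}

\begin{theorem}[Stability of the approximation to the DGP under two models]\label{thm:1}
Let $f,h\in\mathcal N_\epsilon$ and assume Conditions \ref{cond:model} and \ref{cond:M}. Then $C_f,C_h\ge0$ and
\begin{equation}
|D(g\|m_f)-D(g\|m_h)|\le\omega(\epsilon)+\frac1c+|C_f-C_h|.\label{eq:main}
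\end{equation}
The term $\omega(\epsilon)$ may be replaced by $\beta L\epsilon$ if, in addition, every matched pair $(p,q)$ satisfies
\begin{equation}
g\le M^{\beta-1}\max\{p,q\}^{2-\beta}\quad\text{almost everywhere on }\{p\ne q\}.\label{eq:extra}
\end{equation}
\end{theorem}

The remainder $|C_f-C_h|$ is at most $\max\{C_f,C_h\}$. At $\beta=2$ we have $\omega(\epsilon)=2M\epsilon=K\epsilon$, so \eqref{eq:main} gives \eqref{eq:claimed} with no added hypothesis. For $\beta<2$ the second part gives \eqref{eq:claimed} under \eqref{eq:extra}, because $K-\beta L=(\beta-1)(2-\beta)L/\beta\ge0$.

When the predictives are compared with each other, the rate is linear for every $\beta\in(1,2]$ and \eqref{eq:extra} is not needed.

\begin{theorem}[Stability of the predictive under two models]\label{thm:2}
Let $f,h\in\mathcal N_\epsilon$ and assume Conditions \ref{cond:model} and \ref{cond:M}. Then
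\begin{align*}
D(m_f\|m_h)&\le L\epsilon+\frac1{c_1}+2L\,\E\,\TVD(g,f_\theta),\\
D(m_h\|m_f)&\le L\epsilon+\frac1{c_2}+2L\,\E\,\TVD(g,h_\eta).
\end{align*}
\end{theorem}

This is Theorem 2 of JSH with the coefficient of $\epsilon$ reduced from $K$ to $L$.

\subsection{Why the correction is necessary}

The last display in the proof of JSH's Lemma A.2 bounds $gf^{\beta-2}$ by $M^{\beta-1}$ on the set $\{f>h\}$. For $\beta<2$ the exponent is negative, so this does not follow from $f,g\le M$. That step and its mirror image amount exactly to \eqref{eq:extra}. The next result shows that no other argument can close the gap.

\begin{proposition}[Failure of the linear bound, and sharpness of $\omega$]\label{prop}
Fix $0<\epsilon<1$, $0<\gamma\le1$ and data $y\in\{0,1\}^n$, and let $g=\Ber(\gamma)$. For $0<\tau<1-\epsilon$ take
\[
f_\theta=\Ber(\epsilon+\theta),\qquad h_\eta=\Ber(\eta),
\]
with uniform priors on $\Theta=\mathcal A=(0,\tau)$. Then $f,h\in\mathcal N_\epsilon$, and Conditions \ref{cond:model} and \ref{cond:M} hold with $M=1$ and rates such that, as $\tau\to0$,
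\[
\frac1c+\max\{C_f,C_h\}\to0,\qquad D(g\|m_h)-D(g\|m_f)\to\Delta_\gamma(\epsilon).
\]
As $\epsilon\to0$, this limit satisfies
\[
\Delta_\gamma(\epsilon)=\frac{\gamma\,\epsilon^{\beta-1}}{\beta-1}+O(\epsilon),\qquad
\Delta_1(\epsilon)=\omega(\epsilon)+O(\epsilon^\beta).
\]
\end{proposition}

For each $\beta<2$, therefore, \eqref{eq:claimed} fails, and it still fails if $K$ is replaced by any constant depending only on $\beta$ and $M$. Since $\gamma$ may be small, a lightly contaminated DGP is enough. The case $\gamma=1$ shows that $\omega(\epsilon)$ is attained up to an error of smaller order than either of its terms.

\section{Stability to perturbations of the DGP}\label{sec:dgp}

Now one model $f$ is fitted to two data sets, of any sizes, from DGPs $g_1$ and $g_2$. For $j=1,2$ let $\theta_j$ be drawn from the $j$th posterior, and put
\[
m_j=\E f_{\theta_j},\qquad C_j=\E D(g_j\|f_{\theta_j})-D(g_j\|m_j).
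\]
The rates $c_1,c_2$ now come from Condition \ref{cond:dgp}, and again $c=\min\{c_1,c_2\}$.

\begin{theorem}[Stability of the approximation under two DGPs]\label{thm:3}
Let $\TVD(g_1,g_2)\le\epsilon$ and assume Conditions \ref{cond:M} and \ref{cond:dgp}. Then $C_1,C_2\ge0$ and
\[
|D(g_1\|m_1)-D(g_2\|m_2)|\le2L\epsilon+\frac1c+|C_1-C_2|.
\]
\end{theorem}

\begin{theorem}[Stability of the predictive under two DGPs]\label{thm:4}
Under the same assumptions, for $\{j,k\}=\{1,2\}$,
\[
D(m_j\|m_k)\le2L\epsilon+\frac1{c_j}+2L\,\E\,\TVD(g_j,f_{\theta_j}).
\]
\end{theorem}

Theorem \ref{thm:3} implies Theorem 3 of JSH, which has the coefficient $(\beta+2)L/\beta\ge2L$ and the remainder $\max\{C_1,C_2\}$. Theorem \ref{thm:4} is exactly their Theorem 4.

\section{Choosing $\beta$}\label{sec:beta}

JSH suggest choosing $\beta$ so that $K$, read as the factor by which an error in the model can be magnified, takes a prescribed value. By Proposition \ref{prop}, when $\beta<2$ no such factor is valid for all $\epsilon$. A valid substitute is $\omega(\epsilon)/\epsilon$, which requires the decision maker to name $\epsilon$. Their classification example uses $\beta=2$ and is unaffected. In their Gaussian and Student's-$t$ example, where $\beta=1.22$ and $\epsilon=0.043$, the term $K\epsilon\approx0.06L$ becomes $\omega(\epsilon)\approx0.51L$. This is a worst case over DGPs and does not conflict with the stability seen in their experiments.

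\section{Discussion}

The qualitative conclusion of JSH stands: up to the posterior remainders, TVD-close models give similarly good approximations to any bounded DGP. The rate depends on which argument of the $\beta$D moves. The divergence is Lipschitz in its first argument, but only H\"older of order $\beta-1$ in its second. The slower rate arises when the DGP puts mass where both models put very little, which is what \eqref{eq:extra} excludes. We have taken the concentration conditions as given, and we do not claim that the constants in Theorems \ref{thm:2}--\ref{thm:4} are optimal.

\appendix

\section{Conditions and proofs}\label{app}

\subsection{Conditions}

These are Conditions A.1--A.4 of JSH, with their two boundedness conditions merged.

\begin{condition}[Posterior concentration for two models]\label{cond:model}
There are $c_1,c_2>0$ such that $\Pr(X_j>t)\le e^{-c_jt}$ for all $t>0$ and $j=1,2$, where
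\[
X_1=D(g\|h_\eta)-D(g\|h_{I_f(\theta)}),\qquad X_2=D(g\|f_\theta)-D(g\|f_{I_h(\eta)}).
\]
\end{condition}

\begin{condition}[Bounded densities]\label{cond:M}
Each DGP and each model density is at most $M<\infty$ almost everywhere.
\end{condition}

\begin{condition}[Posterior concentration for two DGPs]\label{cond:dgp}
The tail bounds of Condition \ref{cond:model} hold for
\[
X_1=D(g_2\|f_{\theta_2})-D(g_2\|f_{\theta_1}),\qquad X_2=D(g_1\|f_{\theta_1})-D(g_1\|f_{\theta_2}).
\]
\end{condition}

Under either concentration condition,
\begin{equation}
\E X_j\le\int_0^\infty\Pr(X_j>t)\,dt\le\frac1{c_j}.\label{eq:tail}
\end{equation}

\subsection{Notation}

Put $\alpha=\beta-1\in(0,1]$, so that $L=M^\alpha/\alpha$. All densities below are bounded by $M$, so the three integrals defining $D$ are at most $M^\alpha$ and all expectations are finite. Since $\int(p-q)=0$, we have $\int(p-q)_+=\int(q-p)_+=\TVD(p,q)$.

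Write $D(p\|q)=\int d(p,q)$, where
\[
d(a,b)=\frac{a^\beta}{\alpha\beta}+\frac{b^\beta}{\beta}-\frac{ab^\alpha}{\alpha},\qquad a,b\in[0,M].
\]
We have $d(b,b)=0$ and $\partial_ad=(a^\alpha-b^\alpha)/\alpha$, so $d\ge0$. As $t^\beta$ is convex and $t^\alpha$ is concave, $d$ is convex in each argument. Jensen's inequality in each argument and Tonelli's theorem give, for independent random densities $P$ and $Q$,
\begin{equation}
D(\E P\|\E Q)\le\E D(P\|Q).\label{eq:jensen}
\end{equation}
Taking $P$ constant shows that $C_f,C_h,C_1,C_2\ge0$.

\subsection{Proof of the main theorem}

\begin{lemma}[Moving the second argument]\label{lem:second}
If $\TVD(p,q)\le\epsilon$, then $|D(g\|q)-D(g\|p)|\le\omega(\epsilon)$. Under \eqref{eq:extra}, the bound $\beta L\epsilon$ also holds.
\end{lemma}

\begin{proof}
The mean value theorem gives $q^\beta-p^\beta\le\beta M^\alpha(q-p)_+$, and subadditivity of $t^\alpha$ gives $p^\alpha-q^\alpha\le(p-q)_+^\alpha$. Using these, then Jensen's inequality for the probability density $g$, and finally $g\le M$,
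\begin{align*}
D(g\|q)-D(g\|p)&=\frac1\beta\int(q^\beta-p^\beta)+\frac1\alpha\int g\,(p^\alpha-q^\alpha)\\
&\le M^\alpha\epsilon+\frac1\alpha\Big(\int g\,(p-q)_+\Big)^\alpha\\
&\le M^\alpha\epsilon+\frac{(M\epsilon)^\alpha}{\alpha}=\omega(\epsilon).
\end{align*}
Under \eqref{eq:extra} we may instead use the step taken by JSH: on $\{p>q\}$,
\[
g\,(p^\alpha-q^\alpha)\le g\,p^{\alpha-1}(p-q)\le M^\alpha(p-q).
\]
The first line is then at most $M^\alpha\epsilon+L\epsilon=\beta L\epsilon$. In both cases, exchanging $p$ and $q$ gives the absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
By the definitions of $X_1$, $C_f$ and $C_h$,
\[
D(g\|m_h)-D(g\|m_f)=\E\big[D(g\|h_{I_f(\theta)})-D(g\|f_\theta)\big]+\E X_1+(C_f-C_h).
\]
By Lemma \ref{lem:second} the first term is at most $\omega(\epsilon)$, or $\beta L\epsilon$ under \eqref{eq:extra}. By \eqref{eq:tail} the second is at most $1/c$. Exchanging $f$ and $h$ completes the proof.
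\end{proof}

\subsection{Proofs of Theorems \ref{thm:2}--\ref{thm:4}}

\begin{lemma}[Moving the first argument]\label{lem:first}
For densities $g,p,q,r$ bounded by $M$,
\begin{gather}
|D(p\|q)-D(g\|q)|\le2L\,\TVD(g,p),\label{eq:lip}\\
D(p\|q)\le L\,\TVD(p,r)+\big[D(g\|q)-D(g\|r)\big]+2L\,\TVD(g,p).\label{eq:four}
\end{gather}
\end{lemma}

\begin{proof}
Since $|\partial_ad|\le L$, we have $|d(p,q)-d(g,q)|\le L|p-g|$, which integrates to \eqref{eq:lip}.

For \eqref{eq:four}, expanding the definition of $D$ gives
\[
D(p\|q)=D(p\|r)+\big[D(g\|q)-D(g\|r)\big]+\frac1\alpha\int(g-p)(q^\alpha-r^\alpha).
\]
The last term is at most $L\int|g-p|=2L\,\TVD(g,p)$. It remains to show that $D(p\|r)\le L\,\TVD(p,r)$. This is Lemma A.6 of JSH, and it follows at once because a convex function lies below its chords:
\[
d(a,b)\le
\begin{cases}
(1-a/b)\,d(0,b)\le M^\alpha(b-a)/\beta,&a<b,\\
(1-b/a)\,d(a,0)\le M^\alpha(a-b)/(\alpha\beta),&b<a.
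\end{cases}
\]
Integrate with $(a,b)=(p,r)$ and use $1/\beta+1/(\alpha\beta)=1/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Inequality \eqref{eq:four} with $(p,q,r)=(f_\theta,h_\eta,h_{I_f(\theta)})$ gives
\[
D(f_\theta\|h_\eta)\le L\epsilon+X_1+2L\,\TVD(g,f_\theta).
\]
Take expectations and apply \eqref{eq:tail} and \eqref{eq:jensen}. The second bound is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
By the definitions of $X_1$, $C_1$ and $C_2$,
\[
D(g_2\|m_2)-D(g_1\|m_1)=\E\big[D(g_2\|f_{\theta_1})-D(g_1\|f_{\theta_1})\big]+\E X_1+(C_1-C_2).
\]
Apply \eqref{eq:lip} and \eqref{eq:tail}, and then exchange the indices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
Inequality \eqref{eq:four} with $g=g_k$, $p=r=f_{\theta_j}$ and $q=f_{\theta_k}$ gives
\[
D(f_{\theta_j}\|f_{\theta_k})\le X_j+2L\,\TVD(g_k,f_{\theta_j})\le X_j+2L\epsilon+2L\,\TVD(g_j,f_{\theta_j}).
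\]
Take expectations and apply \eqref{eq:tail} and \eqref{eq:jensen}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Use counting measure, so that $M=1$, and let $I_f$ and $I_h$ be the identity. Every matched pair is then at distance $\epsilon$.

By Lemma \ref{lem:second}, each of $D(g\|f_\theta)$ and $D(g\|h_\eta)$ varies by at most $\omega(\tau)$ as its parameter ranges over $[0,\tau)$. Also $m_f=f_{\E\theta}$ and $m_h=h_{\E\eta}$. Hence $|X_1|$, $|X_2|$, $C_f$ and $C_h$ are at most $\omega(\tau)$, and $D(g\|m_h)-D(g\|m_f)$ is within $2\omega(\tau)$ of
\begin{align*}
\Delta_\gamma(\epsilon)&:=D(g\|\Ber(0))-D(g\|\Ber(\epsilon))\\
&=\frac{1-(1-\epsilon)^\beta-\epsilon^\beta}{\beta}+\frac{\gamma\epsilon^\alpha}{\alpha}-(1-\gamma)\frac{1-(1-\epsilon)^\alpha}{\alpha}.
\end{align*}
The first term is $\epsilon+O(\epsilon^\beta)$. The last is $O(\epsilon)$ and vanishes when $\gamma=1$. This gives both expansions.

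It remains to verify Condition \ref{cond:model} with $c\to\infty$. The loss takes values in $[-1/\alpha,1]$, so each posterior density is at least $\kappa=e^{-n(1+1/\alpha)}$ times the prior density, whatever $\tau$ is. Exchanging $\theta$ and $\eta$ preserves the product prior and changes the sign of $X_j$. The event $\{X_j\le0\}$ thus has prior probability at least $1/2$ and posterior probability at least $\kappa^2/2$. Set $c_1=c_2=\kappa^2/(2\omega(\tau))$. For $0<t\le\omega(\tau)$,
\[
\Pr(X_j>t)\le1-\kappa^2/2\le e^{-\kappa^2/2}\le e^{-c_jt},
\]
and for $t>\omega(\tau)$ the probability is zero. Since $\omega(\tau)\to0$ as $\tau\to0$, the stated limits follow.
\end{proof}

\end{document}
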